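# Positive Almost-Sure Termination – Fairness, Angelic Choice, and Order-2 Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program is positively almost-surely terminating (PAST) if its expected runtime is finite under every deterministic scheduler. Majumdar and Sathiyanarayana proved that PAST is $\Pi^1_1$-complete for pGCL, a Turing-complete language with binary probabilistic and demonic choice. We strengthen both halves of their theorem.

For the upper bound, we show that PAST remains in $\Pi^1_1$ when schedulers are required to be strongly fair. This closes the gap between $\Pi^1_1$ and $\Pi^1_2$ left in their paper. PAST also remains in $\Pi^1_1$ when, instead of fairness, binary angelic choice is added. Both results follow from a characterization of infinite expected runtime by a series along a single path.

For the lower bound, we show that PAST is already $\Pi^1_1$-hard for simply typed recursion schemes of order 2 with unbiased coins and one demonic command. Such schemes have no numeric data and no tests, and without coins their fair termination is decidable.

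We also locate two limits. For schemes of order 1, without fairness or angelic choice, PAST is in $\Sigma^0_2$. For pGCL with both strong fairness and angelic choice, it is not in $\Pi^1_1$.

## 1 Introduction

A probabilistic program may toss a coin to decide what to do next. We write $P_1\oplus_p P_2$ for the program that runs $P_1$ with probability $p$ and $P_2$ otherwise. Decisions for which no distribution is known are modelled by the *demonic* choice $P_1\sqcap P_2$, which is resolved by an adversarial scheduler.

Three notions of termination are standard for such programs. A program is AST if it halts with probability one under each scheduler. It is PAST if its expected runtime is finite under each scheduler, and BAST if these expected runtimes have a common bound. AST and BAST are arithmetical [KKM19, MS24]. In contrast, Majumdar and Sathiyanarayana [MS24] showed that PAST is $\Pi^1_1$-complete for the imperative language pGCL.

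Their upper bound is read off from the definition of PAST, which has a single second-order quantifier. This argument fails in two natural extensions. First, one often considers only *strongly fair* schedulers, which do not neglect an option forever on any branch. Fairness of a scheduler is itself a second-order statement, and [MS24, Appendix D] leaves fair PAST between $\Pi^1_1$ and $\Pi^1_2$. Second, programs may contain an *angelic* choice $P_1\sqcup P_2$, resolved in favour of termination [CFNH16]. The definition of PAST then has the form $\Sigma^1_2$.

Their lower bound runs an arbitrary Turing machine inside the program. It therefore says nothing about languages that are not Turing complete. A prominent example is the language of *recursion schemes*, which underlies higher-order model checking [Ong06, KDG20].

In this paper, we remove these restrictions. We attach a series to each infinite path of a program and call the path *heavy* if all tails of the series diverge. We prove that a fair scheduler with infinite expected runtime exists exactly when a fair heavy path exists. With angelic choice, heavy paths become the objective of a game without probabilities. In either case one second-order quantifier disappears.

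For the lower bound, we let the scheduler propose a run of a register machine that the program has no means of testing. The scheduler's errors are accumulated in the bias of a coin, which drives a sequence of random walks. After a single error, the total cost of these walks is finite.

Our results, all for deterministic schedulers and binary choices, are as follows.

1. PAST under strongly fair schedulers is $\Pi^1_1$-complete for pGCL. The upper bound holds for every $\Sigma^1_1$ fairness notion that the scheduler can enforce after any history.
2. PAST for pGCL with angelic choice and unrestricted schedulers is $\Pi^1_1$-complete.
3. These two problems, and PAST itself, are $\Pi^1_1$-complete for recursion schemes of every order $n\ge2$.
4. Without fairness or angelic choice, PAST for schemes of order at most 1 is in $\Sigma^0_2$. With both extensions, PAST for pGCL is $\Sigma^1_1$-hard.

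Appendix A settles the other two problems on strong fairness left open in [MS24]. For pGCL, fair AST is $\Pi^1_1$-complete and fair BAST is $\Sigma^0_2$-complete.

## 2 A Slow Walk: PAST Can Depend on One Path

Both of our main arguments can be seen in the following program. Here and below, $\oplus$ abbreviates $\oplus_{1/2}$.

```
e, d := 0, 1
while (True):
    { walk((e + d)/2); exit } ⊕ { exit ⊕ skip }
    e := e/2  ⊓  e := e/2 + 1/4
    d := d/4

def walk(b):
    h := 1
    while (h > 0):
        h := h - 1  ⊕_{(1+b)/2}  h := h + 1
```

By the gambler's ruin formula, `walk(b)` makes $1/b$ iterations in expectation when $0<b\le1$. Number the rounds of the main loop from 0. In round $n$ we have $d=4^{-n}$, and the walk is started with probability $4^{-n}/2$. If $e_n$ is the value of $e$ in that round, the round contributes

$$\frac{4^{-n}}{e_n+4^{-n}}$$

to the expected number of walk iterations.

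If the scheduler always goes left, then $e_n=0$ and every round contributes 1. So the program is not PAST. If the scheduler ever goes right, then $e_n\ge\varepsilon2^{-n}$ from then on, for some $\varepsilon>0$. The contributions then decrease geometrically, whatever the scheduler does later. Thus finiteness of the expected runtime detects a single wrong move, although $e$ is never tested. Our lower bound uses this to check an infinite computation.

A strongly fair scheduler must eventually go right, so the program is PAST under strong fairness. Note that the only unfair branch of the always-left scheduler has probability zero. One therefore cannot simplify the fair problem by ignoring null sets of branches. Our upper bound shows that, in every program, it suffices to examine one suitably chosen branch.

## 3 Programs, Schedulers, and Termination

### 3.1 Program models

Our upper bounds use only the following description of a program.

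**Definition 3.1 (Computation tree).** A computation tree is a rooted tree in which each node is *terminal* (no child), *deterministic* (one child), or *demonic*, *angelic*, or *probabilistic* (a left and a right child). Each demonic node is labelled by one of finitely many *commands*. The two edges leaving a probabilistic node carry positive rationals with sum 1. The *mass* $m(u)$ of a node $u$ is the product of these rationals along the path from the root to $u$.

We consider two languages. In both, the computation tree is computable uniformly in the program, and the commands are the occurrences of $\sqcap$ in the program text.

The first is pGCL as defined in [MS24]. It has rational variables, assignments, sequencing, while loops, $\oplus_p$, and $\sqcap$. The probability $p$ may be an expression. A choice whose probability evaluates to a number outside $(0,1)$ is a deterministic step.

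The second adds demonic choice to the probabilistic recursion schemes of [KDG20].

**Definition 3.2 (Schemes).** Types are given by $\kappa::=o\mid\kappa\to\kappa$. The order of $o$ is 0, and the order of $\kappa\to\kappa'$ is $\max(\mathrm{order}(\kappa)+1,\mathrm{order}(\kappa'))$. A *scheme* has finitely many typed nonterminals, including a start symbol $S:o$. Each nonterminal $F$ has one rule

$$F\,x_1\cdots x_k=t.$$

Here $t$ is a term of type $o$, built by application from the parameters, the nonterminals, the constant $\mathsf{exit}:o$, and binary operators $\sqcap$ and $\oplus_p$ on terms of type $o$, with rational $0<p<1$. The *order* of the scheme is the largest order of a nonterminal.

Execution starts at $S$. The term $F\,t_1\cdots t_k$ steps deterministically to $t[t_1/x_1,\dots,t_k/x_k]$, an operator steps to one of its arguments, and $\mathsf{exit}$ is terminal.

The *angelic extension* of either language also has the operator $\sqcup$. Programs contain no angelic choice unless we say so.

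### 3.2 Notions of termination

A *scheduler* $f$ selects a child of every demonic node. A *strategy* $g$ selects a child of every angelic node. Both are deterministic and, since a node records its history, history dependent. Without angelic choice there is just one strategy.

Let $T^{f,g}(u)$ be the set of nodes reached from $u$ by obeying $f$ and $g$, including $u$ itself. Put

$$R^{f,g}(u)=\sum_{v\in T^{f,g}(u),\ v\text{ not terminal}}m(v)\ \in[0,\infty].$$

Then $R^{f,g}(\mathrm{root})$ is the expected runtime, because the nodes at depth $k$ contribute the probability of running for more than $k$ steps.

**Definition 3.3 (Fairness).** A *fairness notion* $\Phi$ assigns to each program $P$ a set $\Phi_P$ of infinite paths from the root of its computation tree.

- A scheduler is *$\Phi$-fair* if every infinite path obeying it belongs to $\Phi_P$.
- $\Phi$ is *enforceable* if for every program $P$ and node $u$ there is a scheduler $r_u$ such that every infinite path through $u$ that obeys $r_u$ from $u$ onward belongs to $\Phi_P$.
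- The complexity of $\Phi$ is that of the relation $\pi\in\Phi_P$, with paths coded by their sequences of directions.

A path is *strongly fair* if, for every command it visits infinitely often, it takes both directions of that command infinitely often. The resulting notion of a fair scheduler is the one in [MS24]. Strong fairness is arithmetical. It is enforced by the *alternating scheduler*, which chooses a direction by the parity of the number of earlier visits to the current command.

**Definition 3.4.** A program is *$\Phi$-PAST* if there is a strategy $g$ such that $R^{f,g}(\mathrm{root})<\infty$ for every $\Phi$-fair scheduler $f$. We write PAST when $\Phi$ allows all infinite paths, and Fair-PAST when $\Phi$ is strong fairness.

### 3.3 Recursion-theoretic background

We use the lightface arithmetical and analytical hierarchies [Rog67]. The class $\Sigma^1_1$ contains the arithmetical relations and is closed under conjunction and existential quantification over functions. No $\Sigma^1_1$-hard set is in $\Pi^1_1$. We rely on three published results.

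**Theorem 3.5 ([AH94]).** It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with both counters zero, has a computation that executes a designated instruction infinitely often.

**Theorem 3.6 ([Wol55]).** In a two-player game of perfect information on a finitely branching tree, if one player's set of winning plays is $G_\delta$, then one of the players has a winning strategy.

**Theorem 3.7 ([Ong06]).** It is decidable whether the tree generated by a given deterministic recursion scheme satisfies a given sentence of monadic second-order logic (MSO).

Theorem 3.7 applies to the computation trees of our schemes, with each node labelled by the head symbol of its term. To generate this tree, regard the operators as tree constructors, and put a unary constructor named after $F$ in front of the right-hand side of the rule for $F$. In particular, termination and fair termination of schemes without $\oplus_p$ are decidable at every order.

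## 4 The Complexity of Fair, Angelic, and Higher-Order Termination

**Theorem 4.1.** Let $\mathcal L$ be pGCL, or the class of schemes of order at most $n$ for some $n\ge2$. The following problems are $\Pi^1_1$-complete:

- (a) PAST for $\mathcal L$;
- (b) Fair-PAST for $\mathcal L$;
- (c) PAST for the angelic extension of $\mathcal L$.

Part (a) for pGCL is the theorem of [MS24]. We prove the upper bounds in Theorem 4.6 and the lower bounds in Theorem 4.10.

### Upper Bound: Heavy Paths

We begin with the usual value iteration for total rewards, weighted by mass. Set $W_0(u)=0$ for all $u$, and $W_n(u)=0$ for terminal $u$. For other nodes, set

$$
W_{n+1}(u)=m(u)+
\begin{cases}
\max_v W_n(v)&\text{if $u$ is demonic},\\
\min_v W_n(v)&\text{if $u$ is angelic},\\
\sum_v W_n(v)&\text{otherwise},
\end{cases}
\tag{1}
$$

where $v$ ranges over the children of $u$. The numbers $W_n(u)$ are computable rationals and are nondecreasing in $n$. Let $W(u)=\sup_nW_n(u)\in[0,\infty]$. Finite sums, maxima, and minima commute with nondecreasing limits, so $W$ satisfies (1) with the subscripts removed.

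Let $g^*$ be a strategy that always selects a child with least $W$. Let $R_n^{f,g}(u)$ be the part of $R^{f,g}(u)$ contributed by nodes fewer than $n$ steps below $u$. The next lemma is standard; compare [BKN12].

**Lemma 4.2.** Let $u$ be a node.

1. For every $n$ there is a scheduler $f_{u,n}$ such that $R_n^{f_{u,n},g}(u)\ge W_n(u)$ for all $g$.
2. $R^{f,g^*}(u)\le W(u)$ for all $f$.

*Proof.* For nonterminal $u$ we have $R^{f,g}_{n+1}(u)=m(u)+\sum_vR^{f,g}_n(v)$, summed over the children of $u$ in $T^{f,g}(u)$.

For part 1, at a demonic node $k<n$ steps below $u$, select a child maximizing $W_{n-k-1}$. Induction on $n$ gives the inequality. For part 2, induction on $n$ and the equation for $W$ give $R_n^{f,g^*}(u)\le W(u)$. Now let $n\to\infty$. ∎

The value $W(\mathrm{root})$ does not determine PAST, since it is infinite for every program that is not BAST. We therefore collect values along a path.

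**Definition 4.3 (Heavy path).** Let $\pi=u_0u_1\cdots$ be an infinite path from the root. If $u_i$ is probabilistic, its child other than $u_{i+1}$ is the *side node* $\bar u_i$. Put

$$c_i=m(u_i)+W(\bar u_i),$$

where terms involving $\bar u_i$ are read as 0 if $u_i$ is not probabilistic. The path is *heavy* if $\sum_{i\ge j}c_i=\infty$ for every $j$.

Every tail must diverge, so finitely many side nodes of infinite value do not make a path heavy.

The *path game* of $P$ and $\Phi$ is played on the computation tree, starting at the root. Angel moves at angelic nodes. Demon moves at demonic nodes and also at probabilistic nodes. Demon wins if the play is infinite, belongs to $\Phi_P$, and is heavy. Otherwise Angel wins.

**Theorem 4.4.** Let $\Phi$ be enforceable, and let $P$ be a program, possibly with angelic choice.

1. If Demon has a winning strategy in the path game, then there is a $\Phi$-fair scheduler $f$ with $R^{f,g}(\mathrm{root})=\infty$ for all $g$.
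2. If Angel has a winning strategy in the path game, then $P$ is $\Phi$-PAST.

*Proof. Part 1.* Let $\tau$ be winning for Demon. A *$\tau$-node* is a node whose history obeys $\tau$. A *departure* is a child of a probabilistic $\tau$-node that $\tau$ does not select. No node at or below a departure is a $\tau$-node, so distinct departures have disjoint subtrees.

For each departure $v$, choose $n(v)$ with

$$W_{n(v)}(v)\ge\min(W(v)/2,\,1).$$

Define $f$ as follows, and arbitrarily on all remaining nodes.

- At demonic $\tau$-nodes, $f$ agrees with $\tau$.
- At nodes fewer than $n(v)$ steps below a departure $v$, it agrees with $f_{v,n(v)}$.
- From each node $w$ exactly $n(v)$ steps below a departure $v$, it agrees with the enforcing scheduler $r_w$.

An infinite path obeying $f$ either obeys $\tau$ throughout or passes through a departure. In the first case it belongs to $\Phi_P$ because $\tau$ is winning. In the second case it obeys some $r_w$ from $w$ onward, and again belongs to $\Phi_P$. Hence $f$ is $\Phi$-fair.

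Now fix $g$, and let $\pi=u_0u_1\cdots$ be the play of $g$ against $\tau$. This play is heavy. Its nodes and side nodes lie in $T^{f,g}(\mathrm{root})$, and its side nodes are departures. Their subtrees are disjoint from each other and from $\pi$. Lemma 4.2(1) gives

$$R^{f,g}(\mathrm{root})\ \ge\ \sum_i\Big(m(u_i)+\min\big(W(\bar u_i)/2,\,1\big)\Big)\ \ge\ \sum_i\min(c_i/2,\,1).$$

If $c_i\ge2$ infinitely often, the last sum diverges. Otherwise one of its tails is half a tail of $\sum_ic_i$, and it diverges because $\pi$ is heavy.

*Part 2.* Let $\sigma$ be winning for Angel. Let $g$ agree with $\sigma$ at nodes where $W$ is infinite, and with $g^*$ at nodes where $W$ is finite.

Suppose $W(u)<\infty$. By the equation for $W$, every node reached from $u$ by obeying $g^*$ also has finite value. So $g$ agrees with $g^*$ on all these nodes, and Lemma 4.2(2) yields

$$R^{f,g}(u)\le W(u)\quad\text{for all }f.\tag{2}$$

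This inequality is trivial when $W(u)=\infty$, so it holds at every node.

Assume that $R^{f,g}(\mathrm{root})=\infty$ for some $\Phi$-fair $f$. A node $u$ with $R^{f,g}(u)=\infty$ has at most two children in $T^{f,g}(u)$, so one of them has the same property. We obtain an infinite path $\pi=u_0u_1\cdots$ that obeys $f$ and $g$ and has $R^{f,g}(u_i)=\infty$ for all $i$.

This path belongs to $\Phi_P$, since $f$ is fair. By (2), $W(u_i)=\infty$ for all $i$, so the path obeys $\sigma$. Finally, each node of $T^{f,g}(u_j)$ either is some $u_i$ with $i\ge j$, or lies in $T^{f,g}(\bar u_i)$ for exactly one $i\ge j$. Using (2) again,

$$\infty=R^{f,g}(u_j)=\sum_{i\ge j}\big(m(u_i)+R^{f,g}(\bar u_i)\big)\le\sum_{i\ge j}c_i .$$

Thus $\pi$ is heavy, and Demon wins a play that obeys $\sigma$. This is a contradiction. ∎

**Corollary 4.5.** Let $\Phi$ be enforceable. A program $P$ without angelic choice is $\Phi$-PAST if and only if $\Phi_P$ contains no heavy path.

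*Proof.* Demon makes all the moves in the path game. He wins if such a path exists, and Angel wins otherwise. ∎

### Upper Bound: Counting Quantifiers

**Theorem 4.6.** Let $\Phi$ be enforceable.

1. If $\Phi$ is $\Sigma^1_1$, then $\Phi$-PAST is in $\Pi^1_1$ for programs without angelic choice.
2. If $\Phi$ is $\Pi^0_2$, then $\Phi$-PAST is in $\Pi^1_1$ for programs with angelic choice.

*Proof.* By monotone convergence, an infinite path is heavy exactly when

$$\forall j,K\in\mathbb N\ \ \exists n>j:\quad\sum_{i=j}^{n-1}\big(m(u_i)+W_n(\bar u_i)\big)>K.$$

The inequality is decidable from $P$ and the first $n$ steps of the path. Hence heaviness is $\Pi^0_2$.

For part 1, Corollary 4.5 says that $P$ is not $\Phi$-PAST exactly when some heavy $\pi$ belongs to $\Phi_P$. This statement is $\Sigma^1_1$.

For part 2, Demon's winning condition is $\Pi^0_2$. So there is a decidable predicate $Q$ such that he wins an infinite play $u_0u_1\cdots$ exactly when $\forall k\,\exists n\,Q(P,k,u_n)$. The game is determined by Theorem 3.6. By Theorem 4.4, $P$ is therefore not $\Phi$-PAST exactly when Demon has a winning strategy.

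We claim that $\tau$ is winning if and only if:

- no $\tau$-node is terminal; and
- for every $k$ there is $N$ such that every $\tau$-node at depth $N$ has an ancestor $u$, possibly itself, with $Q(P,k,u)$.

These conditions are clearly sufficient, and the first is clearly necessary. For the second, let $\tau$ be winning and fix $k$. The $\tau$-nodes with no such ancestor form a finitely branching tree with no infinite branch. By König's lemma this tree is finite, which provides $N$.

Both conditions are arithmetical in $\tau$. Hence the existence of a winning $\tau$ is $\Sigma^1_1$. ∎

The proof also gives a determinacy statement. If a program with angelic choice is not PAST, then one scheduler forces infinite expected runtime against all strategies.

### Lower Bound: Equality Machines and Coins

We reduce from machines whose only tests are equations.

**Definition 4.7 (Equality machine).** An equality machine has registers $x_1,\dots,x_r$ over $\mathbb N$, initially zero, and finitely many locations. One location $\ell_0$ is initial, and some are *accepting*. Each location $\ell$ has two successors $L(\ell)$ and $R(\ell)$, possibly equal, and one instruction of the form

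$$x_i:=0,\qquad x_i:=x_j,\qquad x_i:=x_j+1,\qquad\text{or}\qquad\mathsf{assume}\ x_i=x_j.$$

A *run* is any sequence $\ell_0\ell_1\cdots$ with $\ell_{n+1}\in\{L(\ell_n),R(\ell_n)\}$. It determines the register values at each step, with assumptions leaving the registers unchanged. A run is *honest* if every assumption it executes is true. It is *recurring* if it visits accepting locations infinitely often.

**Lemma 4.8.** It is $\Sigma^1_1$-hard to decide whether an equality machine has an honest recurring run.

*Proof.* We translate the machines of Theorem 3.5, using extra registers $y,w,z$, of which $z$ is never changed. Increments are available directly. The instruction $z:=z$ does nothing and provides nondeterministic jumps.

A zero test on $x$ becomes a choice between two branches. The zero branch begins with $\mathsf{assume}\ x=z$. The nonzero branch begins with

$$y:=0;\quad(y:=y+1)^*;\quad w:=y+1;\quad\mathsf{assume}\ x=w,$$

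where the star denotes a loop that may be left at any time. This branch can be completed honestly exactly when $x>0$, and then $y=x-1$. A decrement is therefore such a test, with $x:=y$ added to the nonzero branch. Halting or blocking becomes a nonaccepting self-loop. The only accepting location is an instruction $z:=z$ placed at the start of the translation of the designated instruction.

A recurring run cannot remain in a starred loop forever. So honest recurring runs correspond to computations that execute the designated instruction infinitely often. ∎

We store register values in functions of type $\mathsf B=o\to o\to o$. In the following rules, $c$ and $c'$ have type $\mathsf B$, while $u,v,k$ have type $o$.

$$
\begin{aligned}
\mathit{Top}\ u\ v&=u\\
\mathit{Flip}\ u\ v&=u\oplus v\\
\mathit{Avg}\ c\ c'\ u\ v&=(c\ u\ v)\oplus(c'\ u\ v)\\
\mathit{Dif}\ c\ c'\ u\ v&=(c\ u\ v)\oplus(c'\ v\ u)\\
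\mathit{Sq}\ c\ u\ v&=c\ (c\ u\ v)\ (c\ v\ u)\\
\mathit{Walk}\ c\ k&=c\ k\ (\mathit{Walk}\ c\ (\mathit{Walk}\ c\ k))
\end{aligned}
$$

The encoding of probabilities by such functions, and the constructions $\mathit{Avg}$, $\mathit{Dif}$, and $\mathit{Walk}$, come from Kobayashi, Dal Lago, and Grellois [KDG20].

A *coin* is a closed term of type $\mathsf B$ built from $\mathit{Top}$ and $\mathit{Flip}$ using $\mathit{Avg}$, $\mathit{Dif}$, and $\mathit{Sq}$. By induction on a coin $c$, the term $c\,u\,v$ selects one of its two arguments within a bounded number of steps and makes no demonic choice. Let $|c|$ be the largest number of steps it can take. The *bias* $\beta(c)$ is the probability of selecting the first argument minus that of selecting the second. The rules give:

| Coin | Bias | Steps, at most |
|---|---|---|
| $\mathit{Top}$ | $1$ | $1$ |
| $\mathit{Flip}$ | $0$ | $2$ |
| $\mathit{Avg}\ c\ c'$ | $(\beta(c)+\beta(c'))/2$ | $2+\max(\lvert c\rvert,\lvert c'\rvert)$ |
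| $\mathit{Dif}\ c\ c'$ | $(\beta(c)-\beta(c'))/2$ | $2+\max(\lvert c\rvert,\lvert c'\rvert)$ |
| $\mathit{Sq}\ c$ | $\beta(c)^2$ | $1+2\lvert c\rvert$ |

We abbreviate $\mathit{Avg}\ c\ \mathit{Flip}$ by $\mathit{Half}\ c$. Its bias is $\beta(c)/2$.

**Lemma 4.9.** If $\beta(c)>0$, the expected runtime of $\mathit{Walk}\ c\ \mathsf{exit}$ lies between $1/\beta(c)$ and $(1+|c|)/\beta(c)$.

*Proof.* Let $t_0=\mathsf{exit}$ and $t_{h+1}=\mathit{Walk}\ c\ t_h$. The term $t_{h+1}$ steps to $c\ t_h\ t_{h+2}$. So the index performs a random walk from 1 that moves down with probability $(1+\beta(c))/2$. It reaches 0 after $1/\beta(c)$ moves in expectation, and each move takes between 1 and $1+|c|$ steps. ∎

### Lower Bound: The Scheme $P_M$

**Theorem 4.10.** From an equality machine $M$ one can compute an AST scheme $P_M$ of order 2, with one demonic command and all probabilities equal to $1/2$, such that:

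1. if $M$ has an honest recurring run, then some strongly fair scheduler gives $P_M$ infinite expected runtime;
2. otherwise, every scheduler gives $P_M$ finite expected runtime.

*Proof.* The scheme contains the rules above, together with

$$\mathit{Choose}\ u\ v=u\sqcap v,\qquad\mathit{Pick}\ u\ v=\mathit{Choose}\ (\mathit{Choose}\ u\ v)\ (\mathit{Choose}\ u\ v).$$

For each location $\ell$ it has a nonterminal $F_\ell$ with parameters $\vec x=x_1,\dots,x_r$, $e$, and $d$, all of type $\mathsf B$:

$$
\begin{aligned}
S&=F_{\ell_0}\ \underbrace{\mathit{Top}\cdots\mathit{Top}}_{r}\ \mathit{Flip}\ \mathit{Top},\\
F_\ell\ \vec x\ e\ d&=A_\ell\oplus\Big(\mathsf{exit}\oplus\mathit{Pick}\ \big(F_{L(\ell)}\,\vec x'\,e'\,d'\big)\ \big(F_{R(\ell)}\,\vec x'\,e'\,d'\big)\Big).
\end{aligned}
$$

The terms on the right are defined from $\ell$ as follows.

- $A_\ell$ is $\mathit{Walk}\ (\mathit{Avg}\ e\ d)\ \mathsf{exit}$ if $\ell$ is accepting, and $\mathsf{exit}$ otherwise.
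- For the instructions $x_i:=0$, $x_i:=x_j$, and $x_i:=x_j+1$, the tuple $\vec x'$ is $\vec x$ with its $i$th entry replaced by $\mathit{Top}$, $x_j$, and $\mathit{Half}\ x_j$, respectively. In these cases $e'=\mathit{Half}\ e$.
- For $\mathsf{assume}\ x_i=x_j$, we set $\vec x'=\vec x$ and $e'=\mathit{Avg}\ e\ (\mathit{Sq}\ (\mathit{Dif}\ x_i\ x_j))$.
- In all cases $d'=\mathit{Half}\ (\mathit{Half}\ d)$.

Every parameter has order at most 1, so the scheme has order 2. Its only command is in the rule for $\mathit{Choose}$.

*Schedulers and runs.* Fix a scheduler. Call the path that proceeds from each $F_\ell$ to its $\mathit{Pick}$ the *main path*. All demonic nodes that are reached lie on it. So the scheduler determines a run $\ell_0\ell_1\cdots$ of $M$. The call of $F_{\ell_n}$, which begins *round $n$*, has mass $4^{-n}$.

Conversely, every run is determined by some strongly fair scheduler. Only the second of the two choices in $\mathit{Pick}$ affects the run, so the first can always be made in the opposite direction. The main path is then strongly fair. Every other infinite path stays inside a walk and visits the command finitely often.

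*The coins in round $n$.* Let $e_n$ and $d_n$ be the last two arguments in round $n$. Induction on $n$, using the table, gives the following.

- (i) If a register has value $a$ before step $n$ of the run, its coin has bias $2^{-a}$ and takes at most $2n+2$ steps.
- (ii) $\beta(d_n)=4^{-n}$ and $|d_n|\le4n+2$.
- (iii) $\beta(e_0)=0$ and $\beta(e_{n+1})=(\beta(e_n)+\delta_n)/2$. Here $\delta_n=(2^{-a}-2^{-b})^2/4$ if step $n$ assumes the equality of registers with values $a$ and $b$, and $\delta_n=0$ otherwise.
- (iv) $|e_n|\le4n+7$. Indeed, by (i) the coin $\mathit{Sq}\,(\mathit{Dif}\,x_i\,x_j)$ formed in round $n$ takes at most $4n+9$ steps, so $|e_{n+1}|\le4n+11$.

If $\ell_n$ is accepting, a walk starts in round $n$ with mass $4^{-n}/2$. Its coin has bias $(\beta(e_n)+4^{-n})/2>0$ and takes at most $4n+9$ steps. Each walk thus ends almost surely. Since the main path has probability zero, $P_M$ is AST.

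Outside the walks, round $n$ has eight nonterminal nodes, each of mass at most $4^{-n}$. Together with the root, these contribute less than 12 to the expected runtime $E$. Put

$$a_n=\frac{4^{-n}}{\beta(e_n)+4^{-n}},$$

and let $I$ be the set of $n$ for which $\ell_n$ is accepting. Lemma 4.9 gives

$$\sum_{n\in I}a_n\ \le\ E\ \le\ 12+\sum_{n\in I}(4n+10)\,a_n.\tag{3}$$

*Case 1: The run is honest and recurring.* Every $\delta_n$ is zero, so every $a_n$ is 1. Since $I$ is infinite, $E=\infty$.

*Case 2: The run is not recurring.* Then $I$ is finite, and (3) gives $E<\infty$.

*Case 3: The run is not honest.* Some $\delta_j$ is positive, and none is negative. By (iii), $\beta(e_n)\ge\varepsilon2^{-n}$ for all $n>j$, where $\varepsilon=2^j\delta_j$. Hence $a_n\le2^{-n}/\varepsilon$ for $n>j$, and (3) gives $E<\infty$.

Case 1 proves the first claim, and Cases 2 and 3 prove the second. ∎

*Proof of Theorem 4.1.* Membership follows from Theorem 4.6. Strong fairness is enforceable and arithmetical, and the notion allowing all infinite paths is enforceable and $\Pi^0_2$.

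For schemes, Lemma 4.8 and Theorem 4.10 give hardness in (a) and (b). For pGCL, keep the location and the biases in variables, use `walk` from Section 2, and execute a single demonic command twice per round in an inner loop. Each round and each move of a walk then take a bounded number of steps. So (3) holds up to a constant factor, and the same three cases apply.

Finally, (a) is a special case of (c). ∎

Completeness has a consequence for proof rules. PAST is $\Pi^1_1$-hard for the Knievel-form programs of [MS24], in which every coin toss either continues or halts. So each problem in Theorem 4.1 reduces effectively to PAST for such programs. The sound and complete rule given there thus applies, after translation, to fair PAST and to angelic PAST.

## 5 The Limits of the Theorem

### 5.1 Order 2 is Necessary

**Theorem 5.1.** For schemes of order at most 1 without angelic choice, PAST is in $\Sigma^0_2$.

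Fix such a scheme. Its closed terms of type $o$ are finite trees over a finite set of symbols. Let $\mathrm{ht}(t)$ be the height of $t$, with leaves of height 1. A step increases the height by at most some constant $H$.

Let $V(t)$ be the supremum, over all schedulers, of the expected runtime from $t$. By Lemma 4.2, a node $u$ carrying the term $t$ has $W(u)=m(u)V(t)$. For a nonterminal $F$, put $b(F)=V(F\ \mathsf{exit}\cdots\mathsf{exit})$. Let $\mathit{Bad}$ be the set of nonterminals with $b(F)=\infty$, and let $C\ge1$ bound $b$ on the others. A term *meets* a set $B$ of nonterminals if it can reach, in zero or more steps, a term whose head is in $B$.

All parameters have type $o$. So an execution from $h\,t_1\cdots t_k$, where $h$ is a nonterminal or an operator, copies an execution from $h\,x_1\cdots x_k$ until the latter arrives at $\mathsf{exit}$ or at a variable $x_i$. We call this initial part a *phase*. If the phase ends at $x_i$, execution continues from $t_i$.

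**Lemma 5.2.** If $t$ meets $\mathit{Bad}$, then $V(t)=\infty$. Otherwise $V(t)\le C\cdot\mathrm{ht}(t)$.

*Proof.* The supremum of the expected length of the phase from $F\,t_1\cdots t_k$ is $b(F)$. So $V$ is infinite on terms whose head is in $\mathit{Bad}$. Infinite values propagate backwards along every step, because all branch probabilities are positive. This proves the first claim.

For the second, use induction on the height. The claim is clear for $\mathsf{exit}$. For any other $t$, the first phase has expected length at most $C$. An argument in which it can end is reachable from $t$, and so does not meet $\mathit{Bad}$. The remaining expected runtime is thus at most $C(\mathrm{ht}(t)-1)$. ∎

Consider the following two properties, where $B$ is a set of nonterminals.

- $\mathsf X$: some infinite path has only finitely many probabilistic nodes.
- $\mathsf Y(B)$: some infinite path has infinitely many side nodes whose terms meet $B$.

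**Lemma 5.3.** The scheme has a heavy path if and only if $\mathsf X$ or $\mathsf Y(\mathit{Bad})$ holds.

*Proof.* On a path witnessing $\mathsf X$, the mass is eventually a positive constant. On a path witnessing $\mathsf Y(\mathit{Bad})$, infinitely many $c_i$ are infinite, by Lemma 5.2. Both paths are heavy.

Now suppose both properties fail. Call a path segment *quiet* if it takes no probabilistic step. Let $h$ be the head of a reachable term. The quiet segments within a phase from $h\,x_1\cdots x_k$ form a finitely branching tree, which has no infinite branch because $\mathsf X$ fails. There are finitely many symbols, so König's lemma gives a common bound $K$ on the lengths of all these segments.

A quiet segment from a reachable term $t$ consists of phases that pass to proper subterms, followed by at most one further phase or part of a phase. It therefore has at most $K\cdot\mathrm{ht}(t)$ steps, and its terms have height at most $\mathrm{ht}(t)+HK$. A probabilistic step passes to a subterm.

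Fix an infinite path, and consider its nodes that are preceded by exactly $j$ probabilistic steps. By induction on $j$, their terms have height at most $h_j=1+(j+1)HK$, and there are at most $Kh_j+1$ of them. Each has mass at most $\rho^j$, where $\rho<1$ bounds all branch probabilities in the scheme.

Since $\mathsf Y(\mathit{Bad})$ fails, only finitely many side nodes meet $\mathit{Bad}$. The term at a side node is a subterm of the term at its parent. By Lemma 5.2, some tail of $\sum_ic_i$ is therefore at most

$$\sum_j(Kh_j+1)\,\rho^j\,(1+Ch_j)<\infty.$$

So the path is not heavy. ∎

*Proof of Theorem 5.1.* The property $\mathsf Y(B)$ is monotone in $B$. By Corollary 4.5 and Lemma 5.3, the scheme is PAST exactly when there is a set $B$ of nonterminals such that

$$\big(b(F)<\infty\text{ for all }F\notin B\big)\ \wedge\ \neg\mathsf X\ \wedge\ \neg\mathsf Y(B).$$

Both $\mathsf X$ and $\mathsf Y(B)$ are MSO properties of the labelled computation tree, so they are decidable by Theorem 3.7. The statement $b(F)<\infty$ says that the computable sequence $W_n(\mathrm{root})$ for the term $F\ \mathsf{exit}\cdots\mathsf{exit}$ is bounded, which is $\Sigma^0_2$. There are finitely many sets $B$, so the whole condition is $\Sigma^0_2$. ∎

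### 5.2 Strong Fairness and Angelic Choice Do Not Combine

The hypothesis on $\Phi$ in Theorem 4.6(2) cannot be weakened to include strong fairness.

**Proposition 5.4.** For the angelic extension of pGCL, Fair-PAST is $\Sigma^1_1$-hard, and hence not in $\Pi^1_1$.

*Proof.* Given an equality machine, build a program that simulates it, choosing successors angelically. A false assumption sends the program into an infinite loop without choices. At each accepting location, the program executes its only demonic command, $\mathsf{skip}\sqcap\mathsf{exit}$. There are no probabilistic choices.

Suppose the machine has an honest recurring run, and let the strategy follow it. The only infinite path obeying this strategy visits the command infinitely often and always goes left. No strongly fair scheduler allows this path, so the program is Fair-PAST.

Suppose there is no such run, and fix any strategy. The path that obeys it and always skips is infinite, and visits the command some finite number $k$ of times. The scheduler that skips on the first $k$ visits and exits on the next is strongly fair, and it produces this path. So the program is not Fair-PAST.

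Lemma 4.8 completes the proof. ∎

## 6 Related Work

**Complexity.** PAST was introduced by Bournez and Garnier [BG05]. Kaminski, Katoen, and Matheja [KKM19] classified termination problems for programs without nondeterminism. The closest work to ours is [MS24]. The completeness proof for its proof rule builds a bad scheduler by repeatedly extending one leaf of a finite tree. That construction, and the single live branch of a Knievel-form program, are precursors of our heavy paths. Theorem 4.4 gives an exact condition on such a path in an arbitrary program, and shows that the rest of the tree can be made fair.

**Fairness.** Harel [Har86] proved that fair termination of nonprobabilistic programs is $\Pi^1_1$-complete. Baier and Kwiatkowska [BK98] distinguish schedulers that are fair on all paths from those that are fair almost surely. We use the first notion, as does [MS24]. The program in Section 2 shows that the two give different versions of PAST.

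**Games.** The order of quantifiers in angelic PAST follows Chatterjee, Fu, Novotný, and Hasheminezhad [CFNH16]. Brázdil, Kučera, and Novotný [BKN12] prove that turn-based stochastic games with unbounded total reward have a value. PAST concerns a finer question, namely whether a deterministic scheduler attains an infinite value. Related attainment questions for probability thresholds are studied in [KMSW17]. Replacing a stochastic game by a game without probabilities is a familiar method [Mar98, CJH03], which we apply with heaviness as the winning condition.

**Higher-order programs.** Kobayashi, Dal Lago, and Grellois [KDG20] proved that AST is $\Pi^0_1$-hard for order-2 schemes without nondeterminism. They detect an inequality through the transience of a biased walk. We reuse their coins and their walk, but all our walks have finite expected runtime. What we add is the accumulation of squared errors at a rate slower than the decay of the mass, which lets the expected runtime check an infinite run. Without nondeterminism, AST and PAST are decidable for affine schemes [LMO22] and for certain extensions of them [DFP26]. Hardness beyond the arithmetical hierarchy is known for model checking a probabilistic higher-order logic with alternating fixpoints [MKT20].

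## 7 Conclusions

The $\Pi^1_1$ upper bound for PAST survives strong fairness, and separately angelic choice, because infinite expected runtime is always witnessed along one path. The matching lower bound does not need a Turing-complete language: order-2 recursion, unbiased coins, and one demonic command suffice. At order 1, without fairness or angelic choice, the problem is arithmetical. We leave open its exact complexity there, as well as the exact complexity of Fair-PAST with angelic choice.

## References

- **[AH94]** R. Alur and T. A. Henzinger. A really temporal logic. *J. ACM* 41(1), 1994.
- **[BG05]** O. Bournez and F. Garnier. Proving positive almost-sure termination. *RTA*, 2005.
- **[BK98]** C. Baier and M. Kwiatkowska. Model checking for a probabilistic branching time logic with fairness. *Distributed Computing* 11(3), 1998.
- **[BKN12]** T. Brázdil, A. Kučera, and P. Novotný. Determinacy in stochastic games with unbounded payoff functions. arXiv:1208.1639, 2012.
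- **[CFNH16]** K. Chatterjee, H. Fu, P. Novotný, and R. Hasheminezhad. Algorithmic analysis of qualitative and quantitative termination problems for affine probabilistic programs. *POPL*, 2016.
- **[CJH03]** K. Chatterjee, M. Jurdziński, and T. A. Henzinger. Simple stochastic parity games. *CSL*, 2003.
- **[DFP26]** U. Dal Lago, G. Fiorillo, and P. Pistone. On higher-order probabilistic verification via the weighted relational model of linear logic. arXiv:2604.27986, 2026.
- **[Har86]** D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *J. ACM* 33(1), 1986.
- **[KDG20]** N. Kobayashi, U. Dal Lago, and C. Grellois. On the termination problem for probabilistic higher-order recursive programs. *Logical Methods in Computer Science* 16(4), 2020. arXiv:1811.02133.
- **[KKM19]** B. L. Kaminski, J.-P. Katoen, and C. Matheja. On the hardness of analyzing probabilistic programs. *Acta Informatica* 56(3), 2019.
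- **[KMSW17]** S. Kiefer, R. Mayr, M. Shirmohammadi, and D. Wojtczak. On strong determinacy of countable stochastic games. *LICS*, 2017.
- **[LMO22]** G. Li, A. S. Murawski, and C.-H. L. Ong. Probabilistic verification beyond context-freeness. *LICS*, 2022.
- **[Mar98]** D. A. Martin. The determinacy of Blackwell games. *J. Symbolic Logic* 63(4), 1998.
- **[MKT20]** Y. Mitani, N. Kobayashi, and T. Tsukada. A probabilistic higher-order fixpoint logic. arXiv:2011.14303, 2020.
- **[MS24]** R. Majumdar and V. R. Sathiyanarayana. Positive almost-sure termination: complexity and proof rules. *POPL*, 2024. References to appendices are to arXiv:2310.16145.
- **[Ong06]** C.-H. L. Ong. On model-checking trees generated by higher-order recursion schemes. *LICS*, 2006.
- **[Rog67]** H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
- **[Wol55]** P. Wolfe. The strict determinateness of certain infinite games. *Pacific J. Math.* 5, 1955.

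## A AST and BAST under Strong Fairness

Fair-AST and Fair-BAST are defined like AST and BAST, with schedulers restricted to the strongly fair ones. Programs in this appendix have no angelic choice.

**Theorem A.1.** For pGCL, Fair-AST is $\Pi^1_1$-complete.

*Proof.* On nonprobabilistic programs, Fair-AST is fair termination. As observed in [MS24], hardness follows from [Har86].

For membership, take a scheduler $f$, a set $D$ of commands, and a strictly increasing function $t:\mathbb N\to\mathbb N$. Let $Z(f,D,t)$ be the set of infinite paths that obey $f$ and satisfy the following for every $j$: at depths in $[t(j),t(j+1))$, the path visits no command outside $D$ and takes both directions of every command in $D$.

This set is closed, and all its paths are strongly fair. Its probability is the infimum over $J$ of the probability of reaching depth $t(J)$ while meeting the first $J$ requirements. These probabilities are rationals computable from $f$, $D$, and $t$. So the statement

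$$\exists f,D,t:\quad\Pr\nolimits_f\big(Z(f,D,t)\big)>0\tag{4}$$

is $\Sigma^1_1$. We show that it holds exactly when the program is not Fair-AST.

Assume (4), and write $Z=Z(f,D,t)$. Let $f'$ agree with $f$ at nodes lying on a path of $Z$, and with the alternating scheduler elsewhere. Since $Z$ is closed, an infinite path obeying $f'$ either belongs to $Z$ or eventually obeys the alternating scheduler. So $f'$ is strongly fair. The set $Z$ has the same positive probability under $f'$, so the program is not Fair-AST.

Conversely, let a strongly fair $f$ fail to terminate with positive probability. By countable additivity, there are $D$ and $t(0)$ for which the following event $G$ has some probability $\delta>0$: the path is infinite, visits every command of $D$ infinitely often, and visits no other command from depth $t(0)$ on.

On $G$, both directions of every command in $D$ are taken infinitely often. Given $t(j)$, we can therefore choose $t(j+1)$ so that the paths of $G$ violating the $j$th requirement have probability at most $\delta2^{-j-2}$. Then $Z(f,D,t)$ has probability at least $\delta/2$. ∎

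**Proposition A.2.** Fair-BAST equals BAST. For pGCL it is therefore $\Sigma^0_2$-complete.

*Proof.* The expected runtime under a scheduler is the supremum over $n$ of the contribution of the first $n$ levels of the tree. On these levels, every scheduler agrees with a strongly fair one, obtained by alternating from depth $n$ on. So the supremum of the expected runtimes is the same over fair schedulers as over all schedulers. BAST is $\Sigma^0_2$-complete by [KKM19, MS24]. ∎

This corrects the assertion in [MS24, Appendix D] that Fair-BAST is $\Pi^1_1$-hard. The argument there uses the claim that every fairly terminating nonprobabilistic program is Fair-BAST. But the program `while (x = 0): x := 0 ⊓ x := 1` terminates fairly and has unbounded runtimes under fair schedulers.
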